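\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\todist}{\xrightarrow{d}}
\newcommand{\genr}{\varphi}
\newcommand{\LLR}{\Lambda}
\newcommand{\Lhat}{\widehat{\Lambda}_m}
\newcommand{\Lstar}{\Lambda_m^{\star}}
\newcommand{\Rstar}{R^{\star}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bstar}{\bbeta^{\star}}
\newcommand{\gstar}{\gamma^{\star}}
\newcommand{\tstar}{\theta^{\star}}
\newcommand{\T}{\mathsf{T}}

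\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An elementary proof of asymptotic normality and Bayes-optimality
for fractional radial links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider logistic regression on fractional powers of two estimated
Mahalanobis radii. For elliptical classes, Zabolotnii (2026) showed that the
coefficients are asymptotically normal and that the classifier is Bayes-optimal
in an iterated sieve limit. That proof goes through uniform convergence of the
empirical risk and the general theory of two-step estimation. We give a short
direct proof that needs neither. The inequality $|t^q-1|\le|t-1|$, valid for
$0<q\le1$, bounds the effect of estimating the radii by a single integrable
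function, despite the cusps at the class centres. The sign of the gradient on one
small sphere then gives existence, rate and limit law together, and integrating
the same bound gives convergence of the risk. All conclusions are recovered under
a weaker moment condition, and the estimation term in the risk bound acquires the
rate $n^{-1/2}$. A separate argument shows that the closure hypothesis on the
radial links can be dropped from the Bayes-optimality theorem.
\end{abstract}

\noindent\textbf{Highlights:}
\begin{itemize}
\item One envelope controls the coefficients, the fitted score and the risk
\item No preliminary consistency proof and no $M$-estimation theorem are used
\item The moment condition at the class centres is weakened
\item Bayes-optimality needs no closure hypothesis on the links
\end{itemize}

\section{Introduction}
\label{sec:intro}

When two classes in $\reals^d$ are elliptical, an observation $\bx$ matters to the
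Bayes rule only through its Mahalanobis radii $D_0(\bx)$ and $D_1(\bx)$. Taking the
logarithm of the ratio of the class densities gives the posterior log-odds
\begin{equation}
\label{eq:bridge}
\LLR=\genr_1(D_1^2)-\genr_0(D_0^2)+\text{const},
\end{equation}
where the radial link $\genr_c$ is the logarithm of the density generator of class
$c$. \citet{ghosh2025} built a classifier on this additive form.
\citet{zabolotnii2026} expands each link in powers $t^{p_1},\dots,t^{p_m}$, plugs
in estimated radii, and fits the coefficients by logistic regression. The main
result of that paper, stated in three parts as its Theorems~4--6, is that this
estimator is $\sqrt n$-consistent and asymptotically normal for fixed $m$, and that
its classification risk tends to the Bayes risk as first $n$ and then $m$ grows.

The difficulty lies in the estimated centres. For $p<\tfrac12$ the feature
$D_c^{2p}$ has a cusp at the centre $\bmu_c$, and the cusp moves when $\bmu_c$ is
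estimated. For every $\bx$ near $\bmu_c$, the derivative of the feature is therefore
unbounded over a neighbourhood of the true parameter, and the usual mean-value
expansion has no dominating function. Such powers cannot be avoided, because the
sieve has powers tending to $0$.

However, one never has to compare two arbitrary parameter values. It is enough to
compare each with the true one, and for that there is the bound
\begin{equation}
\label{eq:chord}
|v^q-u^q|\le u^{q-1}\,|v-u|\qquad(u>0,\ v\ge0,\ 0<q\le1),
\end{equation}
which says only that $t^q$ lies between $1$ and $t=v/u$. Take for $u$ the true
radius and for $v$ the estimated one. The singular factor $u^{q-1}$ then does not
involve the estimate, so it is a fixed function that can be integrated.

\paragraph{Contributions.}
\begin{enumerate}
\item[\textbf{(C1)}] \emph{A direct proof.} We turn \eqref{eq:chord} into one
envelope (Lemma~\ref{lem:env}) and use it to prove Theorems~4--6 of
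\citet{zabolotnii2026} in full (Theorems~\ref{thm:clt}--\ref{thm:bayes} below). The
only limit theorems needed are dominated convergence, the law of large numbers
and the central limit theorem for i.i.d.\ vectors.
\item[\textbf{(C2)}] \emph{Sharper statements at no extra cost.} The proof needs
the derivative of the features to be integrable at the centres, rather than
square-integrable. It also improves the estimation term of the risk bound from
$o_p(1)$ to $O_p(n^{-1/2})$.
\item[\textbf{(C3)}] \emph{A complement.} Bayes-optimality holds without assuming
that the links lie in the closure of the sieve (Proposition~\ref{prop:dense}). This
is not used in (C1) or (C2).
\end{enumerate}

\section{Background and related work}
\label{sec:background}

\subsection{Two-step estimation and convexity}
The only earlier proof of the result that we know is the original one. It obtains
consistency from \citet[Theorem~5.7]{vandervaart1998}, and then the limit law from
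the two-step and nonsmooth theory of \citet[Sections~6--7]{newey1994}. Two devices
in our proof are classical, and we carry out both in full. That convexity makes a
separate consistency step unnecessary is the theme of \citet{pollard1991},
\citet{niemiro1992} and \citet{hjort1993}; our sphere argument is a gradient form of
Lemma~2 of the last paper. Applying dominated convergence to a difference quotient
based at the true parameter appears in \citet[Theorem~7.3]{newey1994}. What is
specific to the present problem is the envelope that makes these devices apply to
every positive power, and its reuse for the score and the risk.

\subsection{Estimated centres}
Inverse moments of the radius are a familiar way to handle a singularity at an
estimated centre. See \citet{tyler1987} and \citet{durre2014} for spatial signs;
the latter treat the observations close to the estimated centre separately, which
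\eqref{eq:chord} spares us. \citet[Lemma~1]{ghosh2025} give the uniform convergence
of estimated squared radii on compact sets.

\subsection{Logistic risk and power sieves}
Bounds on classification risk in terms of logistic risk are standard
\citep{devroye1996,zhang2004}. Our proof of Theorem~\ref{thm:approx} follows that of
\citet{zabolotnii2026}, with the cited inequalities derived directly.
Proposition~\ref{prop:dense} uses the complex-analytic method known from
M\"untz-type theorems, surveyed by \citet{almira2007}.

\section{The radial-link framework}
\label{sec:framework}

\subsection{Setup}
The label $y$ equals $c\in\{0,1\}$ with probability $\pi_c>0$. Given $y=c$, the
vector $\bx$ has density $|\Sigma_c|^{-1/2}g_c(D_c^2(\bx))$, where
$D_c(\bx)=\|\Sigma_c^{-1/2}(\bx-\bmu_c)\|$, $\Sigma_c\succ0$ and $0<g_c<\infty$. We
put $\genr_c=\log g_c$; the two generators may differ. The symbol $\E$ denotes
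expectation under the joint law of $(\bx,y)$, $P_{\bx}$ is the law of $\bx$, and
$\En$ is the average over a sample of size $n$.

Let $\sigma(u)=1/(1+e^{-u})$, so that $0<\sigma'\le\frac14$ and
$\eta:=\Prob(y=1\mid\bx)=\sigma(\LLR)$. The logistic loss is
$\ell(y,u)=\log(1+e^u)-yu$. A score $f$ has logistic risk $L(f)=\E\,\ell(y,f(\bx))$
and misclassification probability $R(\sign f)$. The Bayes risk is
$\Rstar=R(\sign\LLR)$.

\subsection{The estimator}
Fix powers $p_1,\dots,p_m>0$. Let $\gamma$ range over pairs of centres and positive
definite scatter matrices, with true value $\gstar=(\bmu_c,\Sigma_c)_{c=0,1}$, and
let $D_{c,\gamma}$ be the radii computed from $\gamma$. For $\theta=(\bbeta,\gamma)$
put
\[
\bZ_\gamma=\bigl(1,\{D_{c,\gamma}^{2p_j}\}_{c=0,1;\,j\le m}\bigr),\qquad
f_\theta=\bbeta^{\T}\bZ_\gamma,\qquad
s_\theta=\nabla_{\bbeta}\,\ell(y,f_\theta)=(\sigma(f_\theta)-y)\,\bZ_\gamma ,
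\]
and write $\bZ=\bZ_{\gstar}$. Given a first-stage estimate $\widehat\gamma$, let
$\widehat\bbeta_n$ be any measurably chosen minimizer of the convex function
$\bbeta\mapsto\En\,\ell(y,\bbeta^{\T}\bZ_{\widehat\gamma})$, defined arbitrarily if
there is none. The fitted score is
$\Lhat=\widehat\bbeta_n^{\T}\bZ_{\widehat\gamma}$.

\begin{assumption}\label{ass}
\textup{(A0)} The sample is i.i.d.\ from the model above.
\textup{(A1)} $\E\|\bZ\|^2<\infty$.
\textup{(A2)} The function $\bbeta\mapsto L(\bbeta^{\T}\bZ)$ has a unique minimizer
$\bstar$, and its Hessian $H$ there is nonsingular, hence positive definite.
\textup{(A3)} $\widehat\gamma-\gstar=\En\psi+o_p(n^{-1/2})$ for a function
$\psi(\bx,y)$ with $\E\psi=0$ and $\E\|\psi\|^2<\infty$.
\textup{(A4$'$)} $\E D_c^{-a}<\infty$ for $c=0,1$, where
$a=\max\{0,\,1-2\min_jp_j\}$ and $D_c^0\equiv1$.
\end{assumption}

We write $\tstar=(\bstar,\gstar)$ and $\Lstar=f_{\tstar}$. Conditions (A0)--(A3)
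are those of \citet{zabolotnii2026}. Condition (A4) of that paper asks for an $L^2$
expansion of the features in $\gamma$, so that their derivatives at $\gstar$ are
square-integrable. Since
\[
\|\partial_{\bmu_c}D_c^{2p}\|=2p\,D_c^{2p-2}\,\|\Sigma_c^{-1}(\bx-\bmu_c)\|
\ge 2p\,\|\Sigma_c\|^{-1/2}D_c^{2p-1},
\]
it forces $\E D_c^{-2a}<\infty$ and therefore implies (A4$'$).

\section{Asymptotic normality and Bayes-optimality of the derived link}
\label{sec:theory}

\subsection{An envelope for the estimated radii}
Define
\[
B=\|\bZ\|+D_0^{-a}+D_1^{-a}.
\]
This function is finite and continuous everywhere if all $p_j\ge\frac12$, and on
$\reals^d\setminus\{\bmu_0,\bmu_1\}$ otherwise. The letter $C$ stands for constants
that do not depend on $\bx$, $y$ or $\theta$.

\begin{lemma}[Envelope]
\label{lem:env}
Under Assumption~\ref{ass}, $\E B\le\E[B\|\bZ\|]<\infty$. For all $\theta$ in a fixed
neighbourhood of $\tstar$, and wherever $B$ is finite,
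\begin{equation}
\label{eq:env}
|f_\theta-f_{\tstar}|\le CB\,\|\theta-\tstar\|,\qquad
\|s_\theta-s_{\tstar}\|\le CB\|\bZ\|\,\|\theta-\tstar\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $\|\bZ\|\ge1$. As $\bZ$ is bounded on the compact set $\{D_c\le1\}$, we also
have $D_c^{-a}\|\bZ\|\le CD_c^{-a}+\|\bZ\|$. So (A1) and (A4$'$) give the first claim.

Put $\delta=\|\theta-\tstar\|$, $u=D_c$, $v=D_{c,\gamma}$ and $q=2p_j$. The triangle
inequality and the smoothness of $\Sigma\mapsto\Sigma^{-1/2}$ give
$|v-u|\le C(1+u)\delta$. Hence
\[
|v^q-u^q|\le
\begin{cases}
C(1+u)^q\,\delta & \text{if $q\ge1$, by the mean value theorem},\\
C(u^{q-1}+u^q)\,\delta & \text{if $q<1$, by \eqref{eq:chord}}.
\end{cases}
\]
Here $1$ and $u^q$ are coordinates of $\bZ$, and $u^{q-1}\le1+u^{-a}$ when $q<1$.
Thus $\|\bZ_\gamma-\bZ\|\le CB\delta$, and \eqref{eq:env} follows from
\begin{align*}
f_\theta-f_{\tstar}&=\bbeta^{\T}(\bZ_\gamma-\bZ)+(\bbeta-\bstar)^{\T}\bZ,\\
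s_\theta-s_{\tstar}&=(\sigma(f_\theta)-y)(\bZ_\gamma-\bZ)
+(\sigma(f_\theta)-\sigma(f_{\tstar}))\,\bZ,
\end{align*}
because $|\sigma-y|\le1$ and $\sigma$ is Lipschitz.
\end{proof}

\subsection{The limit law of the estimator}

\begin{theorem}[Limit law and rate; {\citealp[Theorem~4]{zabolotnii2026}}]
\label{thm:clt}
Let Assumption~\ref{ass} hold for a fixed $m$. Then
$\gamma\mapsto\E s_{(\bstar,\gamma)}$ is differentiable at $\gstar$, with derivative
\begin{equation}
\label{eq:G}
G=\E\bigl[\sigma'(\Lstar)\,\bZ\,\bbeta^{\star\T}\partial_\gamma\bZ\bigr]
+\E\bigl[(\sigma(\Lstar)-y)\,\partial_\gamma\bZ\bigr].
\end{equation}
A minimizer $\widehat\bbeta_n$ exists with probability tending to one, and with
$\xi=s_{\tstar}+G\psi$,
\[
\sqrt n\,(\widehat\bbeta_n-\bstar)=-H^{-1}\sqrt n\,\En\xi+o_p(1)
\todist\mathcal N\bigl(0,\,H^{-1}\Var(\xi)\,H^{-1}\bigr).
\]
Furthermore,
\begin{equation}
\label{eq:score}
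\sup_{\bx:\,B(\bx)<\infty}\frac{|\Lhat(\bx)-\Lstar(\bx)|}{B(\bx)}=O_p(n^{-1/2}).
\end{equation}
In particular $\sup_K|\Lhat-\Lstar|=O_p(n^{-1/2})$ for every compact $K$ if all
$p_j\ge\frac12$, and for every compact $K$ avoiding $\bmu_0$ and $\bmu_1$ in general.
\end{theorem}
\begin{proof}
\emph{Expanding the gradient.} For $\bx\notin\{\bmu_0,\bmu_1\}$, hence almost surely,
$\theta\mapsto s_\theta$ has a derivative $\dot s$ at $\tstar$. That is,
\[
r_\delta:=\sup_{0<\|\theta-\tstar\|\le\delta}
\frac{\|s_\theta-s_{\tstar}-\dot s\,(\theta-\tstar)\|}{\|\theta-\tstar\|}
\longrightarrow0\qquad(\delta\to0).
\]
The supremum is measurable because $s_\theta$ is continuous in $\theta$. By
Lemma~\ref{lem:env}, both $\|\dot s\|$ and, for small $\delta$, $r_\delta$ are at most
$CB\|\bZ\|$. So $\E r_\delta\to0$ by dominated convergence. It follows that
$\E s_\theta$ has derivative $\E\dot s$ at $\tstar$. By the chain rule its
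$\gamma$-block is \eqref{eq:G}. Since $\|s_{(\bbeta,\gstar)}\|\le\|\bZ\|$, the
gradient of $L(\bbeta^{\T}\bZ)$ is $\E s_{(\bbeta,\gstar)}$. Hence the $\bbeta$-block
is $H$, and $s_{\tstar}$ has mean zero and finite variance. Averaging over the
sample, we get for all $\|\theta-\tstar\|\le\delta_n:=n^{-1/4}$ at once
\begin{equation}
\label{eq:lin}
\bigl\|\En s_\theta-\En s_{\tstar}-H(\bbeta-\bstar)-G(\gamma-\gstar)\bigr\|
\le\bigl(\En r_{\delta_n}+\|\En\dot s-\E\dot s\|\bigr)\,\|\theta-\tstar\|.
\end{equation}
The factor in parentheses on the right is $o_p(1)$, by Markov's inequality and the
law of large numbers.

\emph{Locating the minimizer.} At $\gamma=\widehat\gamma$, the linear approximation
to $\En s_\theta$ in \eqref{eq:lin} vanishes at
\[
\bb_n:=\bstar-H^{-1}\bigl\{\En s_{\tstar}+G(\widehat\gamma-\gstar)\bigr\}
=\bstar-H^{-1}\En\xi+o_p(n^{-1/2}).
\]
By the central limit theorem, $\sqrt n(\bb_n-\bstar)$ has the asserted limit and
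$(\bb_n,\widehat\gamma)-\tstar=O_p(n^{-1/2})$. For fixed $\varepsilon>0$,
\eqref{eq:lin} therefore gives
\[
\sqrt n\;\En s_{(\bb_n+\bh/\sqrt n,\ \widehat\gamma)}=H\bh+o_p(1)
\qquad\text{uniformly over }\|\bh\|=\varepsilon .
\]
Take the inner product with $\bh$, and note that
$\bh^{\T}H\bh\ge\lambda_{\min}(H)\,\varepsilon^2>0$. With probability tending to one,
the empirical risk thus has positive outward derivative at every point of the
sphere $\|\bbeta-\bb_n\|=\varepsilon/\sqrt n$. Being convex, it increases strictly
beyond the sphere along each ray from $\bb_n$. So it attains its minimum, and all
its minimizers lie in the enclosed ball. As $\varepsilon$ is arbitrary,
$\widehat\bbeta_n=\bb_n+o_p(n^{-1/2})$.

Finally, \eqref{eq:score} is the first bound of \eqref{eq:env} at
$\theta=(\widehat\bbeta_n,\widehat\gamma)$, and $B$ is bounded on the stated compact
sets.
\end{proof}

\subsection{Approximation and Bayes-optimality}
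Given $\bx$, the excess logistic loss of the value $u$ is
\[
\Delta(u):=\E[\ell(y,u)-\ell(y,\LLR)\mid\bx]=\int_{\LLR}^{u}(\sigma(t)-\eta)\,\mathrm dt .
\]
The integrand has the sign of $t-\LLR$. Using $\sigma'\le\frac14$ on each side,
\[
2(\sigma(u)-\eta)^2=\int_{\LLR}^{u}4\sigma'(t)(\sigma(t)-\eta)\,\mathrm dt
\le\Delta(u)\le\int_{\LLR}^{u}\frac{t-\LLR}{4}\,\mathrm dt=\frac{(u-\LLR)^2}{8}.
\]
Where the rules $\sign f$ and $\sign\LLR$ disagree, the conditional error rises by
$|2\eta-1|$. This is at most $2|\sigma(f)-\eta|$, since $\frac12$ then lies between
$\sigma(f)$ and $\eta$. Taking expectations and using Cauchy--Schwarz, every score
$f$ satisfies
\begin{equation}
\label{eq:chain}
0\le R(\sign f)-\Rstar\le2\,\E|\sigma(f)-\eta|
\le\sqrt{2\,[L(f)-L(\LLR)]}\le\tfrac12\|f-\LLR\|_{L^2(P_{\bx})}.
\end{equation}

Let $\mathcal P\subset(0,\infty)$ accumulate at $0$, and let
$\mathcal S_1\subset\mathcal S_2\subset\cdots$ be finite-dimensional spaces with union
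$\mathcal S=\operatorname{span}\{1,D_0^{2p},D_1^{2p}:p\in\mathcal P\}$. Write $\rho_c$
for the law of $D_c^2$ under $P_{\bx}$, and $\mathcal H_c$ for the closed span of
$\{1,t^p:p\in\mathcal P\}$ in $L^2(\rho_c)$. Suppose that $L$ attains its minimum over
$\mathcal S_m$ at $\Lstar$, and put $e_m=L(\Lstar)-L(\LLR)$.

\begin{theorem}[Approximation; {\citealp[Theorem~5]{zabolotnii2026}}]
\label{thm:approx}
Suppose $\genr_c\in\mathcal H_c$ for $c=0,1$. Then
\textup{(a)} $\LLR$ is an $L^2(P_{\bx})$-limit of elements of $\mathcal S$;
\textup{(b)} $0\le e_m\le\frac18\inf_{f\in\mathcal S_m}\|f-\LLR\|_{L^2(P_{\bx})}^2\to0$;
\textup{(c)} $R(\sign\Lstar)-\Rstar\le2\,\E|\sigma(\Lstar)-\eta|\le\sqrt{2e_m}\to0$.
\end{theorem}
\begin{proof}
The map $h\mapsto h(D_c^2)$ is an isometry of $L^2(\rho_c)$ into $L^2(P_{\bx})$ that
sends $1$ and each $t^p$ into $\mathcal S$. With \eqref{eq:bridge} this gives (a). The
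last inequality of \eqref{eq:chain}, applied to each $f\in\mathcal S_m$, gives the
bound in (b), which tends to $0$ by (a). Part (c) is \eqref{eq:chain} for $f=\Lstar$.
\end{proof}

For the estimator, $\mathcal P=\{p_1,p_2,\dots\}$ and $\mathcal S_m$ is spanned by the
coordinates of $\bZ$, so the two definitions of $\Lstar$ agree. Below, $R$ and
$\E_{\bx}$ refer to a new observation, with the sample held fixed.

\begin{theorem}[Bayes-optimality; {\citealp[Theorem~6]{zabolotnii2026}}]
\label{thm:bayes}
Let Assumption~\ref{ass} hold for every $m$, and let $\genr_c\in\mathcal H_c$ for
$c=0,1$. Then
\begin{equation}
\label{eq:risk}
0\le R(\sign\Lhat)-\Rstar\le2\,\E_{\bx}|\sigma(\Lhat)-\sigma(\Lstar)|+\sqrt{2e_m}.
\end{equation}
The first term on the right is $O_p(n^{-1/2})$ for each $m$, and the second tends to
$0$ as $m\to\infty$. Consequently, for every $\varepsilon>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\Prob\{R(\sign\Lhat)-\Rstar>\varepsilon\}=0 .
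\]
\end{theorem}
\begin{proof}
The bound is \eqref{eq:chain} for $\Lhat$ and for $\Lstar$, joined by the triangle
inequality. By \eqref{eq:score} and $\sigma'\le\frac14$, its first term is at most
$O_p(n^{-1/2})\,\E B$, and $\E B<\infty$. Theorem~\ref{thm:approx}(b) gives
$e_m\to0$. So the displayed probability tends to $0$ with $n$ as soon as
$\sqrt{2e_m}<\varepsilon$.
\end{proof}

This completes the proof of the main result.

\subsection{A complement: removing the closure hypothesis}
The hypothesis $\genr_c\in\mathcal H_c$ can fail. \citet{zabolotnii2026} points out
that $\LLR\notin L^2(P_{\bx})$ when one class is Gaussian and the other Cauchy. This
obstructs approximation in $L^2$, but not approximation in risk.

\begin{proposition}[Arbitrary links]
\label{prop:dense}
Let Assumption~\ref{ass} hold for every $m$, with the $p_j$ accumulating at $0$. Then
$\mathcal H_c=L^2(\rho_c)$, and Theorem~\ref{thm:bayes} holds whether or not
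$\genr_c\in\mathcal H_c$.
\end{proposition}
\begin{proof}
Choose $m$ so large that $a>0$. By (A1) and (A4$'$), $t^{\kappa}+t^{-\kappa}$ belongs
to $L^2(\rho_c)$ for some $\kappa>0$. If $h\in L^2(\rho_c)$ is orthogonal to
$\mathcal H_c$, then $M(z)=\int t^zh(t)\,\rho_c(\mathrm dt)$ is holomorphic on
$|\operatorname{Re}z|<\kappa$ and vanishes at each $p_j<\kappa$. These zeros
accumulate at the interior point $0$, so $M\equiv0$. On the imaginary axis, $M$ is
the Fourier transform of the image of the finite signed measure
$h\,\mathrm d\rho_c$ under $t\mapsto\log t$. Hence $h=0$, and
$\mathcal H_c=L^2(\rho_c)$.

Write $\LLR=w_1-w_0$ with $w_c=\genr_c(D_c^2)+\log(\pi_c|\Sigma_c|^{-1/2})$, and form
$\LLR^{(k)}$ by clipping each $w_c$ to $[-k,k]$. Clipping is nondecreasing and
$1$-Lipschitz, so $\LLR^{(k)}$ lies between $0$ and $\LLR$. Therefore
$0\le\Delta(\LLR^{(k)})\le\Delta(0)\le\log2$. Since $\LLR^{(k)}\to\LLR$ pointwise,
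bounded convergence gives $L(\LLR^{(k)})\to L(\LLR)$. By the first paragraph each
$\LLR^{(k)}$ is an $L^2(P_{\bx})$-limit of elements of $\mathcal S$, and
$|L(f)-L(\tilde f)|\le\E|f-\tilde f|$. Thus $\inf_{\mathcal S}L=L(\LLR)$, that is,
$e_m\to0$. The proof of Theorem~\ref{thm:bayes} used the closure hypothesis for
nothing else.
\end{proof}

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{What has been simplified.}
Table~\ref{tab:compare} sets the two proofs side by side. The original treats the
estimated radii afresh for consistency, for the limit law, for the score and for
the risk, and delegates the first two to general theory. Here they are treated
once, in Lemma~\ref{lem:env}. We never expand around the estimator itself. We
evaluate the gradient near the explicit point $\bb_n$, whose distance from $\bstar$
is known, and this is why consistency need not be proved first.

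\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{6.6cm}>{\raggedright\arraybackslash}p{5cm}@{}}
\toprule
Step & \citet{zabolotnii2026} & This paper\\
\midrule
Consistency & uniform convergence of the empirical risk and an argmin theorem
 & not a separate step\\
Limit law & general two-step and nonsmooth estimation theory
 & \eqref{eq:lin} on one sphere\\
Fitted score & a separate local Lipschitz argument & \eqref{eq:env} evaluated\\
Risk & truncation to a compact set with the centres removed
 & \eqref{eq:env} integrated\\
Approximation & Pinsker's inequality and the plug-in bound, cited
 & the same bounds, derived in \eqref{eq:chain}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope and caveats.}
\emph{(i) The centres.} Because $a<1\le d$, condition (A4$'$) is automatic when the
density of $\bx$ is bounded near the two centres. For Gaussian or Student-$t$ classes
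on the line, the original (A4) excludes all powers $p\le\frac14$, and with them every
sieve accumulating at $0$. Condition (A4$'$) admits them.
\emph{(ii) The limit is iterated.} As in the original, the constants depend on $m$,
and we give no growth condition under which $m$ may increase with $n$.
\emph{(iii) Other results.} The identity-link dichotomy, the identifiability lemma
and the comparison with quadratic discriminant analysis in \citet{zabolotnii2026}
are neither used nor reproved here.

\section{Conclusion}
\label{sec:conclusion}

A small power of an estimated radius has no integrable Lipschitz constant, but its
deviation from the true value has an integrable bound. Together with convexity of
the logistic loss, this one bound yields the limit law of the coefficients, the rate
of the fitted score and the convergence of the risk. A limit law for growing sieves
would require tracking how the envelope and $H^{-1}$ depend on $m$.

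\end{document}
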